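# Short Proofs for the Construction of Time-varying ISS-Lyapunov Functions of Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachmann and Ahmed gave explicit formulas that turn a candidate ISS-Lyapunov function of an impulsive system, under a dwell-time condition, into a time-varying ISS-Lyapunov function. We verify these formulas using the monotonicity and the composition law of one scalar flow. For stable flows, this proves their theorem whenever its formula is defined. For unstable flows, it proves their theorem after two corrections, both shown to be necessary: a sign in the dwell-time condition and the divergence of an integral. We also prove their converse theorem, for systems that are Lipschitz on bounded sets, by writing a piecewise continuous ISS-Lyapunov function as a single supremum.

## 1. Introduction

An impulsive system follows a differential equation, the *flow*, except at prescribed instants, where a *jump* resets its state. Input-to-state stability (ISS), due to Sontag (1989), bounds the state by a decaying transient plus a function of the input size.

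ISS of such systems is usually certified by a *candidate ISS-Lyapunov function*, which may grow during flows or at jumps, together with a dwell-time condition; see Hespanha et al. (2008) and Dashkovskiy and Mironchenko (2013). Bachmann and Ahmed (2022), cited below as [BA], use time-varying functions that decrease along flows and do not increase at jumps. Their main result, [BA, Theorem 4], constructs such a function from a candidate when the flow is stable. The counterpart for unstable flows, [BA, Theorem 6], is stated without proof. Ahmed et al. (2024) give a related construction for impulsive switched systems, a class not treated here.

A converse theorem, obtained with Bajcinca, is also proved in [BA]. Following Sontag and Wang (1995), the proof passes to an auxiliary feedback system and uses five lemmas and a converse theorem for robust asymptotic stability. For abstract systems with continuous trajectories, Bachmann and Mironchenko (2026) replace the feedback by trajectory-dominated inputs. They too reduce ISS to asymptotic stability, and they sum a series to obtain a Lipschitz Lyapunov function.

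This paper shortens both arguments of [BA].

- **The construction.** The formulas of [BA] transport the candidate along a scalar flow for a time read from a clock. Once the hypotheses are written in terms of this flow, the required inequalities follow by composition. We need not differentiate a maximum or ask which branch is active. In the case treated by the proof in [BA], the input gains are those of the candidate, so the condition on jumps from small states needs no separate argument. The stable-flow theorem is proved whenever its formula is defined. The unstable-flow theorem is false as printed and is proved in corrected form.
- **The converse theorem.** Under the Lipschitz assumption of [BA], one supremum over all inputs gives the Lyapunov function, and one inequality gives its flow and jump properties. There is no reduction to asymptotic stability and no appeal to another converse theorem. We obtain the piecewise continuity that the theorem asks for and do not claim Lipschitz continuity.

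Several ingredients are borrowed. The formulas of Section 4 are those of [BA]. The integral dwell-time condition goes back to Samoilenko and Perestyuk (1995), and the associated change of scale is used by Dashkovskiy and Mironchenko (2013). Zhang and Tanwani (2019) combine a similar rescaling with a timer, and Grüne (2002) uses scalar flows as comparison functions for ISS. In Section 3, the bounded increasing weight is a device found in Lin et al. (1996), and dynamic programming for ISS appears, in discrete time, in Huang et al. (2005). We have not seen the truncated input penalty in (7) elsewhere.

Section 2 fixes the definitions, and Section 3 characterizes ISS. Section 4 contains the main results, whose proofs do not depend on Section 3. Section 5 concludes.

## 2. Preliminaries and Input-to-State Stability

Let $X\neq\{0\}$ and $U$ be Banach spaces, $I=[t_0,\infty)$, and $S=\{t_i\}_{i\in\mathbb N}$ with $t_0<t_1<t_2<\dots\to\infty$. The class $\mathcal P$ consists of the continuous functions on $[0,\infty)$ that vanish at $0$ and are positive elsewhere. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ of continuous comparison functions are the usual ones. We write $D^+v(t)=\limsup_{h\searrow0}(v(t+h)-v(t))/h$.

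Consider

$$
\begin{aligned}
\dot x(t)&=Ax(t)+f(t,x(t),u(t)), && t\in I\setminus S,\\
x(t_i)&=g_i(x^-(t_i),u^-(t_i)), && i\in\mathbb N,
\end{aligned}\tag{1}
$$

where $A$ generates a $C_0$-semigroup $T$ on $X$ and the superscript $-$ denotes a left limit. The input space $U_c$ consists of the bounded, strongly measurable functions $I\to U$ with left limits on $S$, with the supremum norm. Any subclass that contains $0$ and is closed under concatenation would do as well.

We assume that a unique global, right-continuous mild solution $x(\cdot\,;t,\xi,u)$ exists for every initial condition $x(t)=\xi$ and every input. We abbreviate $g_i(x,u^-(t_i))$ to $g_i(x,u)$.

**Definition 1.** System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $s\ge t\ge t_0$, $\xi\in X$ and $u\in U_c$,

$$\|x(s;t,\xi,u)\|\le\beta(\|\xi\|,s-t)+\gamma(\|u\|_\infty).\tag{2}$$

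In the next two definitions, flow conditions are imposed along all solutions at times $t\notin S$. Jump conditions are imposed for all $x\in X$, $u\in U_c$ and $i\in\mathbb N$.

**Definition 2.** A continuous $W:X\to[0,\infty)$ is a *candidate ISS-Lyapunov function* if there are $\psi_1,\psi_2,\eta\in\mathcal K_\infty$, $\psi_3\in\mathcal K$, $\alpha\in\mathcal P$ and $\rho\in\mathcal P\cup(-\mathcal P)$ with the following properties.

(i) $\psi_1(\|x\|)\le W(x)\le\psi_2(\|x\|)$.

(ii) Wherever $W(x)\ge\eta(\|u\|_\infty)$,

$$D^+W(x(t))\le-\rho(W(x(t))),\tag{3}$$

$$W(g_i(x,u))\le\alpha(W(x)).\tag{4}$$

(iii) If $W(x)<\eta(\|u\|_\infty)$, then $W(g_i(x,u))\le\psi_3(\|u\|_\infty)$.

We call $V:I\times X\to[0,\infty)$ *piecewise continuous* if each restriction to $[t_i,t_{i+1})\times X$, $i\ge0$, extends continuously to $[t_i,t_{i+1}]\times X$. The value of the extension at the right endpoint is denoted by $V(t_{i+1}^-,x)$.

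**Definition 3.** A piecewise continuous $V$ is an *ISS-Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ and $\varphi\in\mathcal P$ with the following properties.

(i) $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$.

(ii) Along flows and at jumps,

$$V(t,x(t))\ge\chi(\|u\|_\infty)\ \Longrightarrow\ D^+V(t,x(t))\le-\varphi(V(t,x(t))),\tag{5}$$

$$V(t_i^-,x)\ge\chi(\|u\|_\infty)\ \Longrightarrow\ V(t_i,g_i(x,u))\le V(t_i^-,x).\tag{6}$$

(iii) If $V(t_i^-,x)<\chi(\|u\|_\infty)$, then $V(t_i,g_i(x,u))\le\alpha_3(\|u\|_\infty)$.

## 3. Necessary and sufficient condition for ISS

This section proves Theorems 1 and 2 of [BA]. Only the second needs their regularity assumption.

**Assumption 1.** The map $f$ is Lipschitz in $(x,u)$ on bounded sets, uniformly in $t$, and continuous in $t$ on $I\setminus S$. Each $g_i$ is Lipschitz on bounded sets.

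**Theorem 1.** *If system (1) has an ISS-Lyapunov function, then it is ISS.*

*Proof.* This is the standard comparison argument. Along a solution starting at time $t$, put $v(s)=V(s,x(s))$ and $b=\max\{\chi,\alpha_3\}(\|u\|_\infty)$. By (ii) and (iii), $\max\{v,b\}$ is nonincreasing.

The function $H(q)=\int_1^q dr/\min\{\varphi(r),r\}$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. By (ii), $H(v(s))+s$ is nonincreasing as long as $v>b$. Hence

$$v(s)\le\max\bigl\{b,\ H^{-1}\bigl(H(v(t))-(s-t)\bigr)\bigr\}.$$

The second entry, read as $0$ if $v(t)=0$, is a $\mathcal{KL}$-function of $(v(t),s-t)$. Now (i) gives (2). ∎

**Theorem 2.** *If system (1) is ISS and satisfies Assumption 1, then it has an ISS-Lyapunov function. With $\gamma$ from (2) and*

$$k(\tau)=2-e^{-\tau},\qquad G(r,p)=\min\{r,\ 2r-4\gamma(p)\},\tag{7}$$

*one such function is*

$$V(t,\xi)=\sup_{s\ge t,\ u\in U_c}k(s-t)\,G\bigl(\|x(s;t,\xi,u)\|,\|u\|_\infty\bigr).\tag{8}$$

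The function $G$ penalizes large inputs, which keeps the supremum finite. It ignores inputs with $4\gamma(p)\le r$, so a small input can be placed in front of a nearly optimal one at no cost.

*Proof.* **Step 1: bounds.** By (2),

$$G\bigl(\|x(s;t,\xi,u)\|,\|u\|_\infty\bigr)\le2\beta(\|\xi\|,s-t)-2\gamma(\|u\|_\infty).\tag{9}$$

Together with the choice $s=t$, $u=0$, this gives $\|\xi\|\le V(t,\xi)\le4\beta(\|\xi\|,0)$. Piecewise continuity is proved in Appendix A.1.

After adding $re^{-\tau}$ to $\beta(r,\tau)$, we may assume that $\beta(m,\cdot)$ is strictly decreasing for $m>0$. The equation $\beta(m,\tau_*(m))=m/8$ then defines a continuous function $\tau_*$ on $(0,\infty)$. Put $\varphi(m)=\frac m4e^{-\tau_*(m)}$ and $\varphi(0)=0$, so that $\varphi\in\mathcal P$.

**Step 2: the basic inequality.** Let $h>0$, $y=x(t+h;t,\xi,u)$ and $m=V(t+h,y)$. We claim that

$$m>8\gamma(\|u\|_\infty)\ \Longrightarrow\ V(t,\xi)\ge m+(1-e^{-h})\varphi(m).\tag{10}$$

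Take a term $k(\tau)q$ of the supremum defining $m$ that exceeds $\max\{m/2,\,8\gamma(\|u\|_\infty)\}$. Here $q=G(r,\|w\|_\infty)$ and $r=\|x(t+h+\tau;t+h,y,w)\|$ for some $w\in U_c$.

Since $k\le2$, we have $r\ge q>4\gamma(\|u\|_\infty)$, and hence $G(r,\|u\|_\infty)=r\ge q$. Let $\tilde u$ equal $u$ before $t+h$ and $w$ from then on. Its norm is at most $\max\{\|u\|_\infty,\|w\|_\infty\}$, so $G(r,\|\tilde u\|_\infty)\ge q$. Using $\tilde u$ in (8) gives

$$V(t,\xi)\ge k(\tau+h)q=k(\tau)q+(1-e^{-h})e^{-\tau}q.$$

By (9) and $\|y\|\le m$, we have $m/4<q\le2\beta(m,\tau)$. Thus $\tau<\tau_*(m)$ and $e^{-\tau}q\ge\varphi(m)$. Letting $k(\tau)q\to m$ proves (10).

**Step 3: flows and jumps.** Take $\chi=\alpha_3=9\gamma$. Let $t\notin S$ and $V(t,\xi)\ge\chi(\|u\|_\infty)$. As $h\searrow0$, we have $m\to V(t,\xi)$. If $V(t,\xi)>0$, then (10) applies for small $h$ and gives (5). If $V(t,\xi)=0$, then $u=0$ and (10) forces $m=0$, so (5) holds again.

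By (10), we always have $m\le\max\{V(t,\xi),8\gamma(\|u\|_\infty)\}$. Set $t+h=t_i$ and let $t\nearrow t_i$ with $\xi$ and $u$ fixed. Then $y\to g_i(\xi,u)$ by (A.1) in the appendix, and therefore

$$V(t_i,g_i(\xi,u))\le\max\{V(t_i^-,\xi),\ 8\gamma(\|u\|_\infty)\}.$$

This gives both (6) and (iii). ∎

## 4. Main results

Let $W$ be a candidate ISS-Lyapunov function. Assumption 1 is not needed in this section. For $a,\tau\ge0$, put

$$F(a)=\int_1^a\frac{ds}{|\rho(s)|},\qquad \Phi_\tau(a)=F^{-1}\bigl(\max\{F(a)-\tau,\ F(0)\}\bigr),$$

where $F(0)=-\infty$ is allowed. This is the flow of $\dot y=-|\rho(y)|$, stopped at $0$. On the scale $F$ it is a stopped translation. Hence $\Phi_\tau(a)$ is jointly continuous, nondecreasing in $a$, nonincreasing in $\tau$, and

$$\Phi_0=\mathrm{id},\qquad\Phi_s\circ\Phi_\tau=\Phi_{s+\tau},\qquad\Phi_h(a)=a-|\rho(a)|h+o(h).\tag{11}$$

If $F$ maps $(0,\infty)$ onto $\mathbb R$, all of this holds for negative times too, and every $\Phi_\tau$ belongs to $\mathcal K_\infty$.

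The clocks below are built from

$$\lambda(t)=\frac{t_{i+1}-t}{t_{i+1}-t_i},\qquad t\in[t_i,t_{i+1}),\ i\in\mathbb N.$$

On $[t_0,t_1)$, where [BA] gives no formula, we set $\lambda(t)=(t_1-t)/\theta$, with $\theta$ the dwell time introduced next.

### 4.1 Stable flows and unstable jumps

Let $\rho\in\mathcal P$. The dwell-time condition of Dashkovskiy and Mironchenko (2013, Theorem 1) asks for $\theta,\delta>0$ with

$$\int_a^{\alpha(a)}\frac{ds}{\rho(s)}\le\theta-\delta\quad(a>0),\qquad t_{i+1}-t_i\ge\theta\quad(i\in\mathbb N).\tag{12}$$

**Theorem 3** ([BA, Theorem 4]). *Let $\rho\in\mathcal P$ and let (12) hold. Let $\kappa\in\mathcal K_\infty$ have a continuous positive derivative on $(0,\infty)$ and satisfy $\kappa\le\mathrm{id}$ and $\kappa\circ\alpha\le\mathrm{id}$. If $\delta>\theta$, assume $F(\infty)=\infty$. Then*

$$V(t,x)=\max\bigl\{\Phi_{c(t)}(W(x)),\ \kappa(W(x))\bigr\},\qquad c=(\theta-\delta)\lambda,\tag{13}$$

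*is an ISS-Lyapunov function for (1). With $\varepsilon=\min\{1,\delta/\theta\}$, a decay rate is*

$$\varphi=\min\{\varepsilon\rho,\ (\kappa'\rho)\circ\kappa^{-1}\},\qquad\varphi(0)=0.$$

*If $\delta\le\theta$, one can take $\chi=\eta$ and $\alpha_3=\psi_3$.*

Formula (13) is the function $\max\{v_1,v_2\}$ of [BA], and every $\kappa$ admitted there is admitted here. The proviso for $\delta>\theta$ loses nothing, since without it the argument of $F^{-1}$ leaves the range of $F$ for large $\|x\|$.

*Proof.* Let $\delta\le\theta$, as the proof in [BA] tacitly assumes. The case $\delta>\theta$ uses the same estimates with other gains; see Appendix A.2.

**Bounds.** The function $V$ is piecewise continuous. Since $c\ge0$ and $c(t_i^-)=0$,

$$\kappa(W)\le V\le W,\qquad V(t_i^-,\cdot)=W.$$

So $V$ inherits (i) and (iii) from $W$, with $\chi=\eta$ and $\alpha_3=\psi_3$. Moreover, (3) and (4) are available wherever (5) and (6) have to be checked.

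**Jumps.** The integral inequality in (12) says that $\Phi_{\theta-\delta}\circ\alpha\le\mathrm{id}$. With $a=W(x)$, (4) gives

$$V(t_i,g_i(x,u))\le\max\{\Phi_{\theta-\delta}(\alpha(a)),\ \kappa(\alpha(a))\}\le a=V(t_i^-,x).$$

**Flows.** Put $a_h=W(x(t+h))$ and $v=V(t,x(t))$. If $a_0=0$, then $0\le V\le W$ gives $D^+V\le D^+W\le0$. Otherwise (3) says that $D^+F(W)\le-1$, that is, $a_h\le\Phi_{h+o(h)}(a_0)$.

For small $h>0$, the gap condition gives $c(t+h)+h\ge c(t)+\varepsilon h$. Also $\Phi_{c(t)}(a_0)\le v$ and $a_0\le\kappa^{-1}(v)$. Monotonicity and the composition law now give

$$\Phi_{c(t+h)}(a_h)\le\Phi_{\varepsilon h+o(h)}(v),\qquad\kappa(a_h)\le\kappa\bigl(\Phi_{h+o(h)}(\kappa^{-1}(v))\bigr).$$

By (11), both right-hand sides are at most $v-\varphi(v)h+o(h)$. This is (5). ∎

### 4.2 Unstable flows and stable jumps

Let $-\rho\in\mathcal P$. The condition of Dashkovskiy and Mironchenko (2013, Theorem 3) asks for $\theta,\delta>0$ with

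$$\int_{\alpha(a)}^a\frac{ds}{-\rho(s)}\ge\theta+\delta\quad(a>0),\qquad t_{i+1}-t_i\le\theta\quad(i\in\mathbb N).\tag{14}$$

**Theorem 4** ([BA, Theorem 6], corrected). *Let $-\rho\in\mathcal P$, let (14) hold, and assume $F(\infty)=\infty$. Then*

$$V(t,x)=F^{-1}\bigl(F(W(x))-c(t)\bigr),\qquad c=(\theta+\delta)(1-\lambda),$$

*is an ISS-Lyapunov function for (1), with $\varphi=\frac\delta\theta|\rho|$.*

*Proof.* Letting $a\to0$ in (14) shows that $F(0)=-\infty$. Hence $\Phi$ is defined for all real times, $V=\Phi_c(W)$ is piecewise continuous, and (14) gives $\alpha\le\Phi_{\theta+\delta}$. Let $t_1-t_0\le\theta$; a longer first interval is covered in Appendix A.2.

**Bounds.** From $0\le c\le\theta+\delta$ we get $\Phi_{\theta+\delta}(W)\le V\le W$, which gives (i). Take $\chi=\eta$.

**Jumps.** We have $V(t_i,\cdot)=W$. If $W(x)\ge\eta(\|u\|_\infty)$, then

$$V(t_i,g_i(x,u))\le\alpha(W(x))\le\Phi_{\theta+\delta}(W(x))=V(t_i^-,x).$$

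Otherwise $V(t_i,g_i(x,u))\le\psi_3(\|u\|_\infty)$. This gives (6) and (iii), with $\alpha_3=\max\{\eta,\psi_3\}$.

**Flows.** Use $a_h$ and $v$ as before; the case $a_0=0$ is unchanged. For $a_0>0$, (3) says that $a_h\le\Phi_{-h+o(h)}(a_0)$. The gap condition gives $c(t+h)-h\ge c(t)+\delta h/\theta$. Therefore

$$\Phi_{c(t+h)}(a_h)\le\Phi_{\delta h/\theta+o(h)}(v)=v-\varphi(v)h+o(h).\qquad∎$$

**Remark 1.** The statement in [BA] has $\theta-\delta$ in (14) and omits $F(\infty)=\infty$. Both corrections are necessary. In the following examples $X=\mathbb R$, $W(x)=|x|$ and $t_i=i$.

(a) Take $\dot x=x$ and $g_i(x,u)=e^{-1/2}x$. The printed condition holds with $\rho(s)=-s$, $\alpha(a)=e^{-1/2}a$, $\theta=1$ and $\delta=1/2$. Solutions grow by the factor $e^{1/2}$ per period, so by Theorem 1 no ISS-Lyapunov function exists.

(b) If $F(\infty)<\infty$ and $c(t)>0$, then $V(t,\cdot)\le F^{-1}(F(\infty)-c(t))$ is bounded, so (i) fails. Condition (14) does not exclude this: take $\dot x=0$, $g_i=0$, $\rho(s)=-s^2$, $\alpha(a)=a/(1+2a)$ and $\theta=\delta=1$. If $\alpha$ is unbounded, however, (14) implies $F(\infty)=\infty$.

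## 5. Conclusion

Under the dwell-time conditions (12) and (14), the constructions of Bachmann and Ahmed follow from the composition law of a scalar flow. The stable-flow formula is valid whenever it is defined, and the unstable-flow formula is valid exactly when $F(\infty)=\infty$. For an ISS system satisfying Assumption 1, formula (8) gives an ISS-Lyapunov function without any candidate.

## Appendix A. Technical Results

### A.1 Piecewise continuity of (8)

Fix $i\ge0$ and $R>0$, and consider $t\in[t_i,t_{i+1})$ and $\|\xi\|\le R$. Let $V_N\ge0$ be the supremum (8) restricted to $s\le t_{i+1}+N$ and $\gamma(\|u\|_\infty)\le\beta(R,0)$. By (9), every omitted term is at most $4\beta(R,N)$, so $V_N\to V$ uniformly.

It suffices to show that $V_N$ is Lipschitz in $\xi$, uniformly in $t$, and uniformly continuous in $t$ for each $\xi$. These properties give a jointly continuous extension to $t=t_{i+1}$, and such extensions pass to uniform limits.

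By (2), all solutions entering $V_N$ stay in the ball of radius $2\beta(R,0)$. Apply Gronwall's inequality on the finitely many flow intervals involved, and the Lipschitz bounds at the finitely many jumps. This yields $L\ge1$ such that any two of these solutions with the same input satisfy

$$\|x(s)-\tilde x(s)\|\le L\|x(t')-\tilde x(t')\|,\qquad t'\le s\le t_{i+1}+N,$$

whenever both are defined at $t'$. Since $k\le2$ and $G$ is $2$-Lipschitz in $r$, the function $V_N$ is $4L$-Lipschitz in $\xi$.

By (2), zero data give the zero solution, so $f(t,0,0)=0$ for $t\notin S$. Thus $f$ is uniformly bounded off $S$ along the solutions considered. The variation-of-constants formula gives a constant $K$ such that

$$\|x(s;t,\xi,u)-\xi\|\le\omega(s-t),\qquad\omega(h):=\sup_{0\le\tau\le h}\|T(\tau)\xi-\xi\|+Kh,\tag{A.1}$$

for $t\le s<t_{i+1}$. Here $\omega(h)\to0$ as $h\to0$. As $R$ is arbitrary, such an estimate holds for every fixed $\xi$ and $u$.

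For $t<t'<t_{i+1}$, pair the term $(s,u)$ of $V_N(t,\xi)$ with the term $(\max\{s,t'\},u)$ of $V_N(t',\xi)$. Every term of the latter supremum occurs. The paired states differ by at most $L\omega(t'-t)$, and the paired weights by at most $t'-t$. With $C$ a bound for $|G|$ on these terms,

$$|V_N(t,\xi)-V_N(t',\xi)|\le4L\,\omega(t'-t)+C(t'-t).\qquad∎$$

### A.2 Clocks with negative values

The clock $c$ is bounded. It takes negative values only if $\delta>\theta$ in Theorem 3 or $t_1-t_0>\theta$ in Theorem 4. In both cases $F(\infty)=\infty$ by hypothesis, and $F(0)=-\infty$ follows by letting $a\to0$ in the dwell-time condition.

The bound $V\le W$ is then replaced by $V\le\mu(W)$, where $\mu=\Phi_{\inf c}\in\mathcal K_\infty$. The lower bounds are unchanged. Take

$$\alpha_2=\mu\circ\psi_2,\qquad\chi=\mu\circ\eta,\qquad\alpha_3=\mu\circ\max\{\eta,\psi_3\}.$$

Then $V\ge\chi(\|u\|_\infty)$ still implies $W\ge\eta(\|u\|_\infty)$. Under the latter inequality, the jump estimates of Section 4 hold as written, and so do the flow estimates for $a_0>0$. If instead $W(x)<\eta(\|u\|_\infty)$, then $V(t_i,g_i(x,u))\le\mu(\psi_3(\|u\|_\infty))$. Together with the jump estimate, this gives (iii).

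It remains to check (5) when $a_0=0$, in which case $u=0$. Then $D^+F(W)\le1$ wherever $W>0$, so $F(W)$ cannot rise from $-\infty$ to a finite value during a flow. Hence $W$ and $V$ remain zero until the next impulse. ∎

## References

Ahmed, S., Bachmann, P., and Trenn, S. (2024). Lyapunov characterization for ISS of impulsive switched systems. arXiv:2410.22521.

[BA] Bachmann, P. and Ahmed, S. (2022). Construction of time-varying ISS-Lyapunov functions of impulsive systems. arXiv:2203.08651.

Bachmann, P. and Mironchenko, A. (2026). Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601.

Dashkovskiy, S. and Mironchenko, A. (2013). Input-to-state stability of nonlinear impulsive systems. *SIAM Journal on Control and Optimization*, 51(3), 1962–1987.

Grüne, L. (2002). Input-to-state dynamical stability and its Lyapunov function characterization. *IEEE Transactions on Automatic Control*, 47(9), 1499–1504.

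Hespanha, J.P., Liberzon, D., and Teel, A.R. (2008). Lyapunov conditions for input-to-state stability of impulsive systems. *Automatica*, 44(11), 2735–2744.

Huang, S., James, M.R., Nešić, D., and Dower, P.M. (2005). Analysis of input-to-state stability for discrete time nonlinear systems via dynamic programming. *Automatica*, 41(12), 2055–2065.

Lin, Y., Sontag, E.D., and Wang, Y. (1996). A smooth converse Lyapunov theorem for robust stability. *SIAM Journal on Control and Optimization*, 34(1), 124–160.

Samoilenko, A.M. and Perestyuk, N.A. (1995). *Impulsive Differential Equations*. World Scientific.

Sontag, E.D. (1989). Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4), 435–443.

Sontag, E.D. and Wang, Y. (1995). On characterizations of the input-to-state stability property. *Systems & Control Letters*, 24(5), 351–359.

Zhang, G. and Tanwani, A. (2019). ISS Lyapunov functions for cascade switched systems and sampled-data control. arXiv:1904.00616.
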